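# Joint Blind Super-Resolution and Demixing below $Ksr$ Samples by Riemannian Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver in an integrated sensing and communication (ISAC) system may have to separate $K$ users, each sending an unknown $s$-dimensional message through an unknown channel with $r$ off-grid paths. The existing guarantee for Riemannian gradient descent (RGD) needs $n\gtrsim K^2s^2r^2\kappa^2$ samples, where $\kappa$ is a condition number. We run RGD on a smaller manifold, from a new polynomial-time initialization. Under the same assumptions it converges linearly from $Ksr$ samples, up to a polynomial in $\log n$ and $\log\log\kappa$, and order $Ksr$ is necessary in the worst case. For separated paths with random phases and codebooks with independent entries, the same theorem needs only $K(s+r\sqrt s)$ samples, up to the same factors. This is below the known convex guarantee, and it matches the number of unknowns when $r\le\sqrt s$.

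## I. Introduction

In ISAC, radar and communication signals share one band. A common receiver may then know neither the transmitted waveforms nor the channels that carried them. Estimating both from a single mixture is the joint blind super-resolution and demixing (JBSD) problem.

Xiang et al. [1] proposed an RGD method for JBSD and gave a linear convergence guarantee, which has two limitations. First, its sample size is quadratic in $Ksr$, although there are only about $K(s+2r)$ unknowns. Second, it grows with $\kappa^2$, so a single weak user or weak path is costly.

This paper reduces both costs and proves lower bounds that match the new guarantee in several regimes. The main ingredient is an initialization that halves the errors of all users in each round and can reuse its samples across scales.

## II. Problem Formulation

We use the model of [1]. For $j=0,\dots,n-1$, the receiver observes
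$$y[j]=\sum_{k=1}^K (b_{k,j}^{\mathsf H}h_k)\,x_k[j],\qquad x_k[j]=\sum_{p=1}^r d_{k,p}e^{-2\pi\imath j\tau_{k,p}}.$$
The codebook vectors $b_{k,j}\in\mathbb C^s$ are known. The unit messages $h_k\in\mathbb C^s$, the nonzero amplitudes $d_{k,p}$ and the delays $\tau_{k,p}\in[0,1)$ are unknown. The delays of each user are distinct.

Put $X_{k,\natural}=h_kx_k^{\mathsf T}$ and $\mathcal A_k(X)[j]=b_{k,j}^{\mathsf H}Xe_j$. The task is to recover all $X_{k,\natural}$ from $y=\sum_k\mathcal A_k(X_{k,\natural})$. We write $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf H}B)$.

For $K=1$, convex methods need $sr$ samples up to logarithms [4], [5], and nonconvex methods are analyzed in [6]–[8]. For general $K$, atomic norm minimization is studied in [9]. A nuclear norm guarantee of order $Ksr\log(sn)$ is stated in [3], with the proofs of its key lemmas deferred. The nonconvex guarantees [1], [2] are of order $K^2s^2r^2\kappa^2\log^2(sn)$. Near-optimal sample sizes are known for demixing with known channel subspaces [10], and for Riemannian methods in spectral compressed sensing [11] and matrix completion [12]. The last two use resampled and multiscale initializations, respectively.

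We borrow the following ideas.

- Our manifold consists of tensors of multilinear rank $(1,r,r)$. See [13] for RGD on such manifolds and [14] for Hankel tensors. The local analysis follows the pattern of [1], [21].
- Selecting coordinates by energy before an SVD comes from sparse PCA [15], and is the origin of the term $r\sqrt s$. See also [16].
- Our denoiser is a variant of least-squares adaptive filtering [17], [18]. Ostrovskii [18] constructs two-sided filters with bounded spectrum, and shows that one-sided filters cost $r^2$ in general. Lemma V.3 obtains cost linear in $r$ from incoherence.
- Reusing randomness through shifted rounding is due to Saks and Zhou [19]. See also [20].

## III. Algorithms

Let $n_1+n_2=n+1$, and let $H(x)=(x[i+j])\in\mathbb C^{n_1\times n_2}$. Let $w_j$ be the length of its $j$-th antidiagonal, and set
$$D=\operatorname{diag}(\sqrt{w_j}),\qquad G_j=H(e_j)/\sqrt{w_j},\qquad \mathcal G(X)=\sum_jXe_j\otimes G_j .$$
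Up to a row permutation, the vectorized Hankel lift of [1] is $Z_{k,\natural}=\mathcal G(X_{k,\natural}D)=h_k\otimes W_k$, where $W_k=H(x_k)$. We keep the objective of [1],
$$f(Z)=\tfrac12\Big\|Dy-\sum_k\mathcal A_k\mathcal G^*(Z_k)\Big\|_2^2+\tfrac12\sum_k\|(\mathcal I-\mathcal G\mathcal G^*)Z_k\|_F^2,$$
but restrict each $Z_k$ to the manifold $\{h\otimes W:\|h\|_2=1,\ \operatorname{rank}W=r\}$. Its tangent projection is
$$\mathcal P_{h\otimes W}=hh^{\mathsf H}\otimes\mathcal Q_W+(I-hh^{\mathsf H})\otimes\Pi_W .$$
Here $\Pi_W$ projects onto $\mathbb CW$, and $\mathcal Q_W(Y)=Y-(I-UU^{\mathsf H})Y(I-VV^{\mathsf H})$ for the compact SVD $W=U\Sigma V^{\mathsf H}$. Let $\mathcal T_r$ denote the rank-$r$ truncated SVD.

**Algorithm 1 (RGD).** For $t=0,1,\dots$ and all $k$ in parallel, with $Z_{k,t}=h\otimes W$:

1. Write $-\mathcal P_{h\otimes W}\nabla_kf(Z_t)=h\otimes\dot W+\dot h\otimes W$ with $\dot h\perp h$.
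2. Set $Z_{k,t+1}=(h+\dot h)\otimes\mathcal T_r(W+\dot W)$.

With FFTs and factored matrices, an iteration costs $O(Kn(s+r^2+r\log n))$. The cost in [1] is $O(Ksn(r^2+r\log n))$.

**Parameters and norms.** Given $\gamma>0$, an integer $M$, and the numbers $\mu_1,\nu$ of Section IV, put
$$\ell=\lceil(\gamma+6)\log(sn)+\log M\rceil,\quad L=\lceil10\log n\rceil,\quad \rho=\lceil10^4L^6\mu_1r\rceil,\quad J=8\ell .$$
Let $\epsilon$ be a small absolute constant with $1/\epsilon\in\mathbb N$. For a matrix $X$ with $n$ columns, let $\widetilde X$ be its row-wise unitary DFT. Define
$$|X|_1=\sum_a\|\widetilde Xe_a\|_2,\qquad \|X\|_\rho=\max\{\|X\|_F,\ |X|_1/\sqrt\rho\},$$
and let $\|\cdot\|_\rho^*$ be the dual norm. In these definitions a vector is treated as one row, padded with zeros to length $n$.

**Denoiser.** Given $z\in\mathbb C^n$ and $\eta>0$, solve the second-order cone program
$$\min_{c\in\mathbb C^{n_2},\,v\in\mathbb C^{n_1}}\|H(z)e_0-H(z)c-v\|_2^2\quad\text{s.t.}\quad\|c\|_\rho\le\sqrt{\mu_1r/n},\quad |v|_1\le L\sqrt{\mu_1r}\,\eta\tag{1}$$
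to additive accuracy $\eta^2$, and put $x'=H(z)c+v$. Obtain $x''\in\mathbb C^{n_2}$ in the same way, with $H(z)^{\mathsf T}$ and $e_{n_1-1}$ replacing $H(z)$ and $e_0$. The output $\mathrm{Den}_\eta(z)\in\mathbb C^n$ is $x'$ without its last entry, followed by $x''$.

**Rounds.** Assign each index $j$ independently and uniformly to one of $J$ batches. For a given batch, let $\pi_j=J$ if $j$ belongs to it and $\pi_j=0$ otherwise. Given estimates $\widehat X_1,\dots,\widehat X_K$, the batch yields
$$Y_k=\widehat X_k+\mathcal A_k^*\Big(\operatorname{diag}(\pi)\big(y-\textstyle\sum_l\mathcal A_l(\widehat X_l)\big)\Big).$$
A *round at level $\theta$* forms $Y_k^{(1)},\dots,Y_k^{(4)}$ from four batches and the same estimates. It then performs three steps for each $k$.

1. *Channel direction.* Put $\Gamma_{ab}=\langle\widetilde Y_k^{(2)}e_b,\widetilde Y_k^{(1)}e_a\rangle$. Let $S$ index the $\rho/\epsilon^2$ largest $|\Gamma_{aa}|$. Let $\widetilde g$ be a top unit left singular vector of $\Gamma_{SS}$, extended by zeros, and let $g$ be its inverse DFT. Clip the entries of $g$ to modulus at most $\sqrt{\nu/n}$, keeping their phases, to get $g'$.
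2. *Message.* Let $\widehat h$ be $Y_k^{(3)}\overline{g'}$ normalized, or any unit vector if this is zero.
3. *Channel.* With $z^{\mathsf T}=\widehat h^{\mathsf H}Y_k^{(4)}$, the new estimate is $\widehat h\,\mathrm{Den}_{\theta/48}(z)^{\mathsf T}$.

**Algorithm 2 (Initialization).**

1. Set all $\widehat X_k=0$. Let $\theta_0$ be the least number in $2^{\mathbb Z}$ that is at least $2\|Dy\|_2$, and let $\theta_i=\theta_0n^{-i}$.
2. For each epoch $i=0,\dots,M-1$:
   - Run $2\ell$ rounds at levels $\theta_i,\theta_i/2,\dots$, using each batch once.
   - Draw $u_i$ uniformly from $[0,1)$. Apply the map $\mathcal R_i$ that rounds all real and imaginary parts to the nearest point of $n^{-3}\theta_i(\mathbb Z+u_i)$.
3. For each $k$, let $h$ be a top unit left singular vector of $\widehat X_k$, and let $x^{\mathsf T}=h^{\mathsf H}\widehat X_k$. Output $Z_{k,0}=h\otimes\mathcal T_r(H(x))$.

All epochs use the same batches. The running time is polynomial in $n$ and $M$.

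## IV. Theoretical Results

The two assumptions are those of [1].

**Assumption IV.1 ($\mu_0$-incoherence).** The $b_{k,j}$ are i.i.d. copies of a vector $b$ with $\mathbb Eb=0$, $\mathbb Ebb^{\mathsf H}=I$ and $\|b\|_\infty^2\le\mu_0$.

**Assumption IV.2 ($\mu_1$-incoherence).** Each $W_k=U_k\Sigma_kV_k^{\mathsf H}$ has rank $r$, and all rows of $U_k$ and $V_k$ have squared norm at most $\mu_1r/n$.

The second is the block condition of [1], because $Z_{k,\natural}$ has singular vectors $h_k\otimes U_k$ and $V_k$. Put $\sigma=\min_k\sigma_r(Z_{k,\natural})$ and $\kappa=\max_k\sigma_1(Z_{k,\natural})/\sigma$.

Two more quantities describe an instance without restricting it. The first is any number $\nu$ such that
$$n\|x_k\|_\infty^2\le\nu\|x_k\|_2^2\quad\text{and}\quad n\|Dx_k\|_\infty^2\le\nu\|Dx_k\|_2^2\qquad\text{for all }k .$$
This peak-to-average ratio is the analogue of the channel coherence in [10]. The second is the sub-Gaussian constant
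$$\chi=\sup_{q\ge1,\ \|u\|_2=1}q^{-1}\big(\mathbb E|b^{\mathsf H}u|^{2q}\big)^{1/q}\in[1,\mu_0s].$$

**Theorem IV.1.** *There is an absolute constant $C_0$ with the following property. Fix an instance satisfying Assumptions IV.1 and IV.2, and let $M\ge4+\log\kappa/\log n$. If*
$$n\ge C_0\Big(\mu_0K\nu s\,\ell^2+\mu_1r\sqrt{\mu_0s}\,(K+\sqrt\chi)\,\ell^{12}\Big),\tag{2}$$
*then, with probability at least $1-(sn)^{-\gamma}$, Algorithm 1 started from Algorithm 2 satisfies*
$$\sum_{k=1}^K\|Z_{k,t}-Z_{k,\natural}\|_F^2\le4^{-t}\,\frac{\sigma^2}{n^4}\qquad\text{for all }t\ge0 .$$

**Corollary IV.2.** *(a) For every instance, $\nu=\mu_1r$ is admissible. Hence $n\ge C\mu_0\mu_1Ksr\,\ell^{12}$ suffices.*

*(b) Let $n_1,n_2\ge n/2$, and let $b$ have independent entries. Suppose each user's delays are $4/n$-separated modulo 1, and the phases of the $d_{k,p}$ are uniform and independent of each other and of the codebooks. Then, with probability at least $1-2(sn)^{-\gamma}$, it suffices that*
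$$n\ge C\mu_0K\big(s\,\ell^3+r\sqrt s\,\ell^{12}\big).$$

**Theorem IV.3.** *Let $n_1,n_2\ge n/2\ge r$.*

*(a) Suppose $v$ divides $r$ and $n\le v(Ks-1)$. For any codebook distribution, every estimator almost surely fails to recover some instance with $\mu_1\le4$, $\kappa\le4$ and $\nu\le4v$.*

*(b) Suppose $n\le sr/4$. There is a codebook distribution with $\mu_0=1$ for which every estimator fails, with probability at least $3/4$, on some instance with $\mu_1\le4$, $\kappa\le4$ and $\nu\le5$.*

**Remark IV.1.** The theorem of [1] requires $n\gtrsim K^2s^2r^2\kappa^2\mu_0^2\mu_1\log^2(sn)$. In (2), $\kappa$ enters only through $\log M$, which can be taken of order $\log\log(3\kappa)+1$. For example, $M=n$ covers all $\kappa\le n^{n-4}$ with $\ell=O_\gamma(\log n)$.

**Remark IV.2.** Suppress $\mu_0,\mu_1$ and logarithms. Theorem IV.3(a) with $v=r$ shows that Corollary IV.2(a) is optimal. More generally, for the worst admissible codebook, (2) reads $K\nu s+sr+Kr\sqrt s$. Theorem IV.3 shows that the first two terms are necessary, for $\nu$ comparable to a divisor of $r$. They dominate whenever $r\le\nu\sqrt s$ or $K\le\sqrt s$.

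**Remark IV.3.** Going below $Ksr$ requires a change of manifold. Giving each path its own message preserves the rank of the lift and creates $Ksr$ linear parameters. So for $n<Ksr$, the objective has a continuum of global minimizers on the manifold of [1].

## V. Proof of Main Result

The symbols $C$ and $\lesssim$ involve absolute constants independent of $\epsilon$ and $C_0$. We fix $\epsilon$ small and then take $C_0$ large. Put $\delta=\epsilon^4$ and $Q=\sqrt{\mu_0s}(K+\sqrt\chi)\ge K+\chi$. Since $L\le2\ell$, condition (2) gives
$$n\ge C_1\ell^6\rho Q,\qquad n\ge C_1\ell^2\mu_0K\nu s,\tag{3}$$
with $C_1$ as large as we wish. In particular $n$ is large and exceeds $K\mu_0s$, $Kr$ and $\rho/\epsilon^2$.

Summing Assumption IV.2 over rows gives $n_1,n_2\ge n/\mu_1\ge2L^2$. The nonzero entries of $G_j$ lie in distinct rows and columns, so
$$\|U_k^{\mathsf H}G_j\|_F^2\le\mu_1r/n,\qquad\|G_jV_k\|_F^2\le\mu_1r/n.\tag{4}$$

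We use two classical facts. If $\tau_1,\dots,\tau_d$ are $\lambda$-separated modulo 1 and $A=(e^{-2\pi\imath j\tau_p})\in\mathbb C^{m\times d}$, then [22]
$$\|A^{\mathsf H}A-mI\|\le1/\lambda.\tag{5}$$
Write $\|\xi\|_{(q)}=(\mathbb E\|\xi\|^q)^{1/q}$. For independent centered vectors in a Hilbert space and $q\ge2$, we have [23]
$$\Big\|\sum_j\xi_j\Big\|_{(q)}\lesssim\Big(q\sum_j\mathbb E\|\xi_j\|^2\Big)^{1/2}+q\Big(\sum_j\mathbb E\|\xi_j\|^q\Big)^{1/q}.\tag{6}$$
For at most $n$ terms and $q\ge\ell$, the last term is at most $eq\max_j\|\xi_j\|_{(q)}$. By Markov's inequality, $\|\xi\|\le e\|\xi\|_{(\ell)}$ except with probability $e^{-\ell}$.

### A. Proof of Theorem IV.1

Let $\mathcal A(X_1,\dots,X_K)=\sum_k\mathcal A_k(X_k)$, and let $\mathcal G$ and $\mathcal P_Z$ act on each user separately. Put $\mathcal L=\mathcal G(\mathcal I-\mathcal A^*\mathcal A)\mathcal G^*$. Then $\nabla f(Z)=(\mathcal I-\mathcal L)(Z-Z_\natural)$ and $\|\mathcal L\|\le K\mu_0s\le n$. Lemma V.1 gives, with high probability,
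$$\|\mathcal P_{Z_\natural}\mathcal L\mathcal P_{Z_\natural}\|\le1/4.\tag{7}$$
We show by induction that $\|Z_t-Z_\natural\|_F\le2^{-t}\sigma/n^2$.

**Induction step.** Assume (7). Let $Z=Z_t$ and $E=Z-Z_\natural$, with $\|E\|_F\le\sigma/n^2$. Write $Z_k=h\otimes W$. Since $\|(I-hh^{\mathsf H})h_k\|_2\|W_k\|_F\le\|E_k\|_F$, we can choose the phase of $h$ so that
$$\|h-h_k\|_2\le\sqrt2\,\|E_k\|_F/\|W_k\|_F,\qquad\|W-W_k\|_F\le3\|E_k\|_F .$$
For rank-$r$ matrices one has [21]
$$\|\mathcal Q_W-\mathcal Q_{W_k}\|\le2\|W-W_k\|_F/\sigma,\qquad\|(\mathcal I-\mathcal Q_W)W_k\|_F\le\|W-W_k\|_F^2/\sigma .$$
Moreover,
$$-E_k=h\otimes(W_k-W)+(h_k-h)\otimes W+(h_k-h)\otimes(W_k-W),$$
and the middle term is tangent at $Z_k$. It follows that
$$\|\mathcal P_Z-\mathcal P_{Z_\natural}\|\lesssim\|E\|_F/\sigma,\qquad\|(\mathcal I-\mathcal P_Z)E\|_F\lesssim\|E\|_F^2/\sigma .$$
The point $Z'=Z-\mathcal P_Z\nabla f(Z)$ satisfies
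$$Z'-Z_\natural=\mathcal P_Z\mathcal L\mathcal P_ZE+(\mathcal I+\mathcal P_Z\mathcal L)(\mathcal I-\mathcal P_Z)E .$$
Hence $\|Z'-Z_\natural\|_F\le\|E\|_F/4+Cn\|E\|_F^2/\sigma$, and so $\|Z'-Z\|_F\le2\|E\|_F$.

The retraction error is
$$Z_{k,t+1}-Z_k'=\dot h\otimes\dot W+(h+\dot h)\otimes\big(\mathcal T_r(W+\dot W)-W-\dot W\big).$$
In the singular bases of $W$, the matrix $W+\dot W$ has the form $\begin{pmatrix}\Sigma+A_{11}&A_{12}\\A_{21}&0\end{pmatrix}$. Replacing the zero block by $A_{21}(\Sigma+A_{11})^{-1}A_{12}$ gives a matrix of rank $r$. Therefore $\|Z_{k,t+1}-Z_k'\|_F\lesssim\|Z_k'-Z_k\|_F^2/\sigma$. Altogether,
$$\|Z_{t+1}-Z_\natural\|_F\le(1/4+C/n)\|E\|_F\le\|E\|_F/2 .$$

**Base case.** The point $Z_\natural$ lies in its own tangent space, so (7) gives $\|Dy\|_2^2/\|Z_\natural\|_F^2\in[3/4,5/4]$. Thus, on (7), $\theta_0$ is one of at most two deterministic numbers in $[\|Z_\natural\|_F,5\|Z_\natural\|_F]$. We analyze the algorithm with $\theta_0$ frozen at each of them, without conditioning on (7). We also fix a partition satisfying Lemma V.2.

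Call $u_i$ *good* if none of the $2Ksn$ real coordinates of the $X_{k,\natural}$ lies within $4^{-\ell}\theta_i$ of a discontinuity of $\mathcal R_i$. This fails with probability at most $4n^54^{-\ell}$. Fix good values of all $u_i$.

Define *ideal epoch $i$* to start from $(\mathcal R_{i-1}(X_{k,\natural}))_k$, or from zero if $i=0$. This starting point does not depend on the codebooks. Each user's initial error is at most $\theta_i$ in $\|\cdot\|_\rho$. Indeed, for $i=0$, Lemma V.3 gives $\|X_{k,\natural}\|_\rho=\|x_k\|_2\le\theta_0$. For $i\ge1$, the bound $\|\cdot\|_\rho\le\sqrt n\|\cdot\|_F$ gives error at most $n\sqrt s\,n^{-3}\theta_{i-1}\le\theta_i$.

Within an ideal epoch, each round uses batches independent of its input. By Lemma V.6, all errors end below $4^{-\ell}\theta_i$, except with probability $14\ell n^3e^{-\ell}$. As $u_i$ is good, the rounded output then equals $(\mathcal R_i(X_{k,\natural}))_k$ exactly. Consequently, if all ideal epochs succeed, the actual run coincides with them, by induction on $i$.

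In that case $\|\widehat X_k-X_{k,\natural}\|_F\le\theta_M\le5\sqrt{Kr}\,\kappa\sigma n^{-M}\le5\sigma n^{-7/2}$. In the last step of Algorithm 2,
$$\|hx^{\mathsf T}-X_{k,\natural}\|_F\le2\theta_M,\qquad\|x-(h^{\mathsf H}h_k)x_k\|_2\le\theta_M .$$
The second bound implies $\|\mathcal T_r(H(x))-H(x)\|_F\le\sqrt n\,\theta_M$. Hence $\|Z_0-Z_\natural\|_F\le3\sqrt{Kn}\,\theta_M\le\sigma/n^2$.

The total failure probability is at most $CMn^5e^{-\ell}\le(sn)^{-\gamma}$. ∎

### B. Proof of Corollary IV.2

(a) Each $x_k[j]$ is an entry of a column of $W_k$. That column lies in the range of $U_k$ and has norm at most $\|x_k\|_2$. So $|x_k[j]|^2\le\mu_1r\|x_k\|_2^2/n$. By (4), also
$$w_j|x_k[j]|^2=|\langle G_j,W_k\rangle|^2\le\mu_1r\|Dx_k\|_2^2/n .$$
Now use $\chi\le\mu_0s$ in (2).

(b) Write $d_k=(d_{k,p})_p$. By (5) we may take $\mu_1=4$, and we have $\|x_k\|_2^2\ge n\|d_k\|_2^2/2$ and $\|Dx_k\|_2^2\ge n_1n_2\|d_k\|_2^2/4$. Hoeffding's inequality gives $\|x_k\|_\infty^2\lesssim\ell\|d_k\|_2^2$ for all $k$, except with probability $Kne^{-\ell}$. Thus $\nu=C\ell$ is admissible. Hoeffding's inequality also gives $\chi\lesssim\mu_0$. ∎

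### C. Proof of Theorem IV.3

(a) Take a unimodular sequence $c$ of period $r/v$ whose DFT has constant modulus [26]. Put $x[j]=c[j/v]$ if $v\mid j$, and $x[j]=0$ otherwise. This channel has the $r$ delays $p/r$, $0\le p<r$, with amplitudes of equal modulus.

For $m\in\{n_1,n_2\}$, the Gram matrix of the $m\times r$ Vandermonde matrix has spectrum in $[r\lfloor m/r\rfloor,r\lceil m/r\rceil]$. So $\mu_1\le4$, and $H(x)$ has condition number at most 2. Also $\|x\|_2^2\ge n/v$ and $\|Dx\|_2^2\ge n_1n_2/(2v)$, so $\nu=4v$ is admissible.

Let $X_{k,\natural}=g_kx^{\mathsf T}$, with the $g_k$ independent and uniform on $\{1\le\|g\|_2\le2\}$. Then $\kappa\le4$. For any codebooks, $y$ is a linear function of $(g_k)\in\mathbb C^{Ks}$ of rank at most $\lceil n/v\rceil<Ks$. Given its internal randomness, an estimator is correct at no more than one point of each fiber. By Fubini's theorem, it almost surely fails on some fixed instance.

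(b) Let $b$ be a random sign times a uniformly chosen column of the unnormalized $s\times s$ DFT matrix. Let every $h_k$ be the normalized first column, and use the channel above with $v=1$. Then $b_{1,j}^{\mathsf H}h_1\ne0$ with probability $1/s$. By Markov's inequality, with probability at least $3/4$ fewer than $r$ samples depend on user 1. Perturb that user's $r$ amplitudes uniformly in a small ball, and apply the same fiber argument. ∎

### D. Useful Lemmas

**Lemma V.1.** *Inequality (7) holds except with probability $3n^3e^{-\ell}$.*

*Proof.* Let $a_j=\mathcal P_{Z_\natural}(b_{k,j}\otimes G_j)_k$, viewed as a vector of dimension at most $n^3$. The operator in (7) equals $\sum_j(\mathbb Ea_ja_j^{\mathsf H}-a_ja_j^{\mathsf H})$, and $\sum_j\mathbb Ea_ja_j^{\mathsf H}\preceq I$. By (4) and the definition of $\nu$,
$$\|a_j\|^2\le\frac{2\mu_1r}{n}\sum_k|b_{k,j}^{\mathsf H}h_k|^2+\frac{K\mu_0s\nu}{n}.$$
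Applying (6) to $\sum_k(b_{k,j}^{\mathsf H}h_k)e_k$ bounds the sum by $C\ell^3(K+\chi)$, except with probability $e^{-\ell}$. By (3), we then have $\|a_j\|^2\le B:=1/(256\ell)$.

Replace $a_j$ by zero when $\|a_j\|^2>B$. This alters some term with probability at most $ne^{-\ell}$. Since $\|a_j\|^2\le n$ always, it changes the expected sum by at most $n^2e^{-\ell}\le1/8$. The centered truncated terms have norms and total variance at most $B$. By the matrix Bernstein inequality [24], their sum exceeds $1/8$ in norm with probability at most $2n^3e^{-1/(256B)}=2n^3e^{-\ell}$. ∎

**Lemma V.2.** *Except with probability $Je^{-\ell}$, every batch satisfies, for all matrices $X$ with $n$ columns,*
$$\|X\operatorname{diag}(\pi-1)\|_\rho^*\le\delta\|X\|_\rho,\qquad\sum_j\pi_j\|Xe_j\|_2^2\le\|X\|_F^2+\delta\|X\|_\rho^2.\tag{8}$$

*Proof.* We use the restricted isometry theorem for random Fourier rows [25]. If $n/J\ge C\delta^{-2}\rho\,\ell\log^4n$, then, except with probability $e^{-\ell}$,
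$$\Big|\sum_j(\pi_j-1)|v_j|^2\Big|\le\tfrac\delta4\|v\|_2^2\quad\text{whenever }\widetilde v\text{ is }2\rho\text{-sparse}.$$
Its hypothesis follows from (3). Applied row by row, it gives $|\langle X',X\operatorname{diag}(\pi-1)\rangle|\le\frac\delta4\|X'\|_F\|X\|_F$ when $\widetilde X$ and $\widetilde X'$ each have at most $\rho$ nonzero columns.

For general $X$, sort the columns of $\widetilde X$ by norm and cut them into blocks of size $\rho$. The Frobenius norms of the blocks sum to at most $\|X\|_F+|X|_1/\sqrt\rho\le2\|X\|_\rho$. This proves the first bound. Pairing it with $X$ gives the second. ∎

The next lemma turns incoherence into Fourier compressibility, in a form that survives perturbation. It uses no separation condition.

**Lemma V.3.** *Let $\mathcal U$ be the range of $U_k$, $V_k$, $\overline{U_k}$ or $\overline{V_k}$. For every $u\in\mathcal U$ and every vector $v$ of the same length,*
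$$|u+v|_1\le13L|v|_1+\tfrac14\sqrt\rho\,\|u+v\|_2.\tag{9}$$
*Consequently $\|x_k\|_\rho=\|x_k\|_2$.*

*Proof.* The space $\mathcal U$ consists of the sequences $u_j=\sum_pc_pz_p^j$, $0\le j<m$, where $|z_p|=1$ and $m\in\{n_1,n_2\}$. Let $(q_j)$ be the first row of the orthogonal projector onto $\mathcal U$. Put $q(z)=\sum_jq_jz^j$ and $q^*(z)=\sum_j\overline{q_j}z^{-j}$. Then
$$q(z_p)=q^*(z_p)=1,\qquad\sum_j|q_j|^2\le\mu_1r/n\le1 .$$
From $q$ we construct a bounded one-sided filter that nearly reproduces $\mathcal U$.

*Step 1: a decomposition.* Let $\|u\|_2=1$ and $F_t(z)=\sum_pc_pz_p^t/(z-z_p)$. Summing geometric series gives
$$u(z):=\sum_{j<m}u_jz^{-j-1}=F_0-z^{-m}F_m,$$
$$A:=(1-q)F_0=-\sum_iq_i\sum_{t<i}u_tz^{i-1-t},\qquad A':=(1-q^*)F_m=\sum_i\overline{q_i}\sum_{t=1}^iu_{m-t}z^{t-1-i}.$$
Thus $A$ has only nonnegative powers and $A'$ only negative powers. On the unit circle, $|A|,|A'|\le n$ and $|q|=|q^*|\le\sqrt n$. Define the Laurent polynomial
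$$\Lambda=u(z)-A\sum_{i=0}^{L-1}q^i+z^{-m}A'\sum_{i=0}^{L-1}(q^*)^i=q^LF_0-z^{-m}(q^*)^LF_m.\tag{10}$$
The first expression gives $|\Lambda|\le n^L$ on the circle. At points of the circle where $|q|\le1/2$, the second gives $|\Lambda|\le4n2^{-L}$.

*Step 2: damping the set where $q$ is large.* Choose a maximal family $\zeta_1,\dots,\zeta_d$ in $\{|z|=1,\ |q(z)|>1/2\}$ with pairwise arc distances at least $2\pi/m$. By (5), $\sum_t|q(\zeta_t)|^2\le2m\mu_1r/n$, so $d\le8m\mu_1r/n$. Put $\varrho=e^{-2L^2/m}$, so that $1-\varrho\ge L^2/m$, and let
$$\psi(z)=\prod_{t=1}^d\left(\frac{\varrho(1-\overline{\zeta_t}z)}{1-\varrho^2\overline{\zeta_t}z}\right)^{L^2}.$$
Each fraction is a Blaschke factor in the variable $\varrho z$. Hence $|\psi|\le1$ for $|z|\le1/\varrho$, and the Taylor coefficients obey $|\psi_i|\le\varrho^i$.

A point of the circle with $|q|>1/2$ lies within $2\pi/m$ of some $\zeta_t$. That fraction then has modulus at most $2\pi/L^2\le1/e$, so $|\psi|\le e^{-L^2}$ there. In the normalized $L^2$ norm on the circle,
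$$\|1-\psi\|^2\le2(1-\psi(0))\le4dL^4/m\le32L^4\mu_1r/n .$$
Let $\psi^\circ$ keep the terms of $\psi$ of degree less than $m/2$. On the circle, $|\psi-\psi^\circ|\le ne^{-L^2}$, and therefore
$$|\psi^\circ\Lambda|\le4n2^{-L}+(n+1)e^{-L^2}n^L\le n^{-2}.$$

*Step 3: the filter.* Let $\phi=1-\psi^\circ$ and $\omega=e^{2\pi\imath/n}$. Then $|\phi|\le3$ on the circle, and $\sum_a|\phi(\omega^a)|^2\le36L^4\mu_1r$.

Fix $0\le j\le m/2$. After multiplication by $\psi^\circ$, the terms of (10) containing $A$ and $A'$ contribute nothing to the coefficient of $z^{-j-1}$. Hence
$$\Big|u_j-\sum_i\phi_iu_{j+i}\Big|\le n^{-2}.$$
The map $(u_j)\mapsto(\overline{u_{m-1-j}})$ preserves $\mathcal U$. So $|u_j-\sum_i\overline{\phi_i}u_{j-i}|\le n^{-2}$ for $m/2<j<m$.

Thus $u$ is the sum of two cyclic convolutions, each restricted to an interval, and a remainder. The remainder has $|\cdot|_1$ norm at most $1/n\le|u|_1/2$. Restriction to an interval multiplies $|\cdot|_1$ by at most
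$$1+\frac1n\sum_{a=1}^{n-1}\frac1{\sin(\pi a/n)}\le2+\log n\le L.\tag{11}$$
By homogeneity, every $u\in\mathcal U$ therefore satisfies
$$|u|_1\le4L\sum_a|\phi(\omega^a)||\widetilde u_a|\le12L|v|_1+24L^3\sqrt{\mu_1r}\,\|u+v\|_2 .$$
The last step writes $u=(u+v)-v$ and uses Cauchy–Schwarz. This proves (9).

Finally, $x_k$ is the first column of $W_k$ without its last entry, followed by the last row. Shifts preserve $|\cdot|_1$. Deleting one entry at most doubles it, because $\sqrt n|u_j|\le|u|_1$. So (9) with $v=0$ gives $|x_k|_1\le\frac34\sqrt\rho\|x_k\|_2$. ∎

**Lemma V.4.** *If $z=\alpha x_k+\xi$ with $\alpha\in\mathbb C$ and $\|\xi\|_\rho^*\le\eta$, then $\|\mathrm{Den}_\eta(z)-\alpha x_k\|_\rho\le12\eta$.*

*Proof.* The vector $H(\xi)c$ is the restriction to an interval of the vector with DFT $\sqrt n\,\widetilde\xi_a\widetilde c_{-a}$. By (11), every feasible $c$ in (1) satisfies
$$|H(\xi)c|_1\le L\sqrt n\,\|\xi\|_\rho^*\|c\|_\rho\le L\sqrt{\mu_1r}\,\eta .$$
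By Assumption IV.2 and (9), the pair $c=V_kV_k^{\mathsf H}e_0$, $v=-H(\xi)c$ is feasible. It gives $H(z)c+v=\alpha W_ke_0$.

For the computed pair, put
$$d=x'-\alpha W_ke_0=\alpha W_k(c-e_0)+\big(H(\xi)c+v\big).$$
By (9), $|d|_1\le26L^2\sqrt{\mu_1r}\,\eta+\frac14\sqrt\rho\|d\|_2$. Hence $\|d\|_\rho\le\eta+\|d\|_2$. Comparing the objective values of the two pairs yields
$$\|d\|_2^2\le2|\langle d,H(\xi)e_0\rangle|+\eta^2\le2\eta\|d\|_\rho+\eta^2\le2\eta\|d\|_2+3\eta^2 .$$
So $\|d\|_2\le3\eta$ and $\|d\|_\rho\le4\eta$. The same argument applies to $x''$. Joining the two parts as in Lemma V.3 gives the bound $2\cdot4\eta+4\eta$. ∎

For the last two lemmas, fix a partition satisfying (8). Also fix deterministic estimates whose errors $\Delta_l=X_{l,\natural}-\widehat X_l$ obey $\|\Delta_l\|_\rho\le\theta$ for all $l$. For a user $k$ and a batch, write $Y_k=X_{k,\natural}+R+N$, where
$$R=\Delta_k\operatorname{diag}(\pi-1),\qquad Ne_j=\xi_j:=\pi_j(b_{k,j}\check y_j-\Delta_ke_j),\qquad\check y_j=\sum_lb_{l,j}^{\mathsf H}\Delta_le_j .$$
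The matrix $R$ is deterministic, with $\|R\|_\rho^*\le\delta\theta$. The $\xi_j$ are independent and centered.

**Lemma V.5.** *Let $N,N'$ come from different batches. For fixed vectors with $\|u\|_2=1$ and $\|v\|_\infty,\|v'\|_\infty\le1$,*
$$\|u^{\mathsf H}Nv\|_{(\ell)}\lesssim\ell^{3/2}\theta\sqrt{K+\chi},\qquad\|Nv\|_{(\ell)}\lesssim\ell\theta\sqrt{\mu_0sK},\qquad\|\langle Nv,N'v'\rangle\|_{(\ell)}\lesssim\ell^{5/2}\theta^2Q .$$

*Proof.* We have $\|\Delta_le_j\|_2\le|\Delta_l|_1/\sqrt n\le\theta\sqrt{\rho/n}$. By (6) and (3),
$$\|\check y_j\|_{(2\ell)}\le C\ell^{3/2}\theta\sqrt{(K+\chi)\rho/n}\le\theta/\ell .$$
Since $\pi_j\le8\ell$, it follows that
$$\|\xi_j\|_{(\ell)}\lesssim\theta\sqrt{\mu_0s},\qquad\|u^{\mathsf H}\xi_j\|_{(\ell)}\lesssim\theta\sqrt{\ell\chi}.\tag{12}$$

By (8), $\sum_j\pi_j^2\|\Delta_le_j\|_2^2\le2J\theta^2$. The users' codebooks are independent and centered, so
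$$\Xi:=\sum_j\mathbb E\xi_j\xi_j^{\mathsf H}\preceq2JK\theta^2I+\Xi_0,\qquad\Xi_0=\sum_j\pi_j^2\,\mathbb E\big[|b^{\mathsf H}\Delta_ke_j|^2bb^{\mathsf H}\big].$$
Here $\operatorname{tr}\Xi_0\le2J\mu_0s\theta^2$. For unit vectors $u,u'$, Hölder's inequality and $|b^{\mathsf H}u'|^2\le\mu_0s$ give
$$\mathbb E|b^{\mathsf H}u|^2|b^{\mathsf H}u'|^2\le\ell\chi(\mu_0s)^{1/\ell}\le e\ell\chi .$$
Thus $\|\Xi_0\|\lesssim\ell^2\chi\theta^2$. Using $\|\Xi_0\|_F^2\le\|\Xi_0\|\operatorname{tr}\Xi_0$, we get
$$\|\Xi\|\lesssim\ell^2\theta^2(K+\chi),\qquad\operatorname{tr}\Xi\lesssim\ell\theta^2\mu_0sK,\qquad\|\Xi\|_F\lesssim\ell^{3/2}\theta^2Q .$$
The first two claims now follow from (6) and (12).

For the third, let primes refer to $N'$. Apply (6) conditionally on $N$, and then take the $\ell$-th moment over $N$:
$$\|\langle Nv,N'v'\rangle\|_{(\ell)}\lesssim\sqrt\ell\,\|\Xi'^{1/2}Nv\|_{(\ell)}+\ell\max_j\|\langle Nv,\xi_j'\rangle\|_{(\ell)} .$$
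Note that $\sqrt{\mu_0s(K+\chi)}\le Q$. Another use of (6) gives
$$\|\Xi'^{1/2}Nv\|_{(\ell)}\lesssim\sqrt{\ell\|\Xi\|_F\|\Xi'\|_F}+\ell\|\Xi'\|^{1/2}\theta\sqrt{\mu_0s}\lesssim\ell^2\theta^2Q .$$
The first claim, applied conditionally on $\xi_j'$, together with (12) gives $\|\langle Nv,\xi_j'\rangle\|_{(\ell)}\lesssim\ell^{3/2}\theta^2Q$. ∎

**Lemma V.6.** *Except with probability $7n^3e^{-\ell}$, a round at level $\theta$ leaves every user with error at most $\theta/2$ in $\|\cdot\|_\rho$.*

*Proof.* Fix $k$, and write $h=h_k$, $x=x_k$ and $\zeta=\delta\theta/\sqrt\rho$. By Lemma V.5 and (3), each of the following inequalities fails with probability at most $e^{-\ell}$:
$$|u^{\mathsf H}\widetilde Ne_a|\le\zeta\|u\|_2,\qquad|\langle\widetilde N'e_b,\widetilde Ne_a\rangle|\le\zeta^2,\qquad\|Nv\|_2\le\theta/16.\tag{13}$$
Here $u$ and $v$ may be any vectors independent of $N$, with $\|v\|_\infty\le\sqrt{\nu/n}$. We use at most $7n^2$ such inequalities per user, and assume that they all hold.

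We first show that
$$\|x\|_2\,\|(I-\widehat h\widehat h^{\mathsf H})h\|_2\le\theta/4.\tag{14}$$
This is trivial if $\|x\|_2\le\theta/4$, so assume $\theta<4\|x\|_2$.

*Channel direction.* Put $t_a=|\widetilde x_a|$ and $\beta_a=\zeta+\|\widetilde R^{(1)}e_a\|_2+\|\widetilde R^{(2)}e_a\|_2$. Expand $\Gamma_{ab}$ and apply (13), with $u$ equal to $h$ or to a column of $\widetilde R^{(1)}$ or $\widetilde R^{(2)}$. This gives
$$|\Gamma_{ab}-\widetilde x_a\overline{\widetilde x_b}|\le\beta_at_b+t_a\beta_b+\beta_a\beta_b.\tag{15}$$
In particular, $\big||\Gamma_{aa}|^{1/2}-t_a\big|\le3\beta_a$.

A matrix with at most $\rho/\epsilon^2$ nonzero Fourier columns satisfies $\|\cdot\|_\rho\le\|\cdot\|_F/\epsilon$. By duality, every index set $I$ of that size obeys
$$\|\beta_I\|_2\le3\delta\theta/\epsilon\le12\epsilon^3\|x\|_2 .$$
Let $S_0$ index the $\rho/\epsilon^2$ largest $t_a$. Lemma V.3 gives $\|t_{S_0^c}\|_2\le|x|_1/\sqrt{|S_0|}\le\epsilon\|x\|_2$. By the choice of $S$,
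$$\|t_{S_0\setminus S}\|_2\le\|t_{S\setminus S_0}\|_2+3\|\beta_S\|_2+3\|\beta_{S_0}\|_2 .$$
Hence $\|t_{S^c}\|_2\lesssim\epsilon\|x\|_2$. By (15), the matrix $\Gamma_{SS}$, extended by zeros, is within $C\epsilon\|x\|_2^2$ of $\widetilde x\widetilde x^{\mathsf H}$ in operator norm. Therefore $\|g-x^\circ\|_2\lesssim\epsilon$ for some unit multiple $x^\circ$ of $x$.

Clipping is a projection onto a disc that contains $x^\circ[j]$. So $|g'[j]-x^\circ[j]|\le|g[j]-x^\circ[j]|$ for every $j$.

*Message.* We have
$$Y_k^{(3)}\overline{g'}=(x^{\mathsf T}\overline{g'})h+R^{(3)}\overline{g'}+N^{(3)}\overline{g'},\qquad|x^{\mathsf T}\overline{g'}|\ge\|x\|_2/2 .$$
Since $\|x^\circ\|_\rho=1$, we get $\|R^{(3)}\overline{x^\circ}\|_2\le\delta\theta$. Since $\|g-x^\circ\|_\rho\le2/\epsilon$, Cauchy–Schwarz and (8) give
$$\|R^{(3)}\overline{(g'-x^\circ)}\|_2^2\le\sum_j(\pi_j+1)\|\Delta_ke_j\|_2^2\cdot\sum_j(\pi_j+1)|g[j]-x^\circ[j]|^2\lesssim\theta^2\epsilon^2 .$$
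So $\|R^{(3)}\overline{g'}\|_2\le\theta/16$ for small $\epsilon$. The vector $g'$ is independent of the third batch, so (13) gives $\|N^{(3)}\overline{g'}\|_2\le\theta/16$. Applying $I-\widehat h\widehat h^{\mathsf H}$, which annihilates $Y_k^{(3)}\overline{g'}$, proves (14).

*Channel.* Whatever the size of $x$, we have $z=\alpha x+\xi$ with $\alpha=\widehat h^{\mathsf H}h$ and $\xi^{\mathsf T}=\widehat h^{\mathsf H}(R^{(4)}+N^{(4)})$. The vector $\widehat h$ is independent of the fourth batch, so (13) gives $\|\xi\|_\rho^*\le\delta\theta+\sqrt\rho\,\zeta\le\theta/48$. The new error is
$$(I-\widehat h\widehat h^{\mathsf H})h\,x^{\mathsf T}+\widehat h\,\big(\alpha x-\mathrm{Den}_{\theta/48}(z)\big)^{\mathsf T}.$$
In $\|\cdot\|_\rho$, the first term is at most $\theta/4$ by (14) and Lemma V.3. The second is at most $\theta/4$ by Lemma V.4. ∎

## VI. Conclusion

Under the assumptions of [1], RGD on the shared-waveform manifold solves JBSD from a nearly optimal $Ksr$ samples, with only doubly logarithmic dependence on the condition number. For flat channels and sub-Gaussian codebooks, $K(s+r\sqrt s)$ samples suffice up to logarithms.

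The results concern noiseless data and have not been tested numerically. The initialization is more expensive than a single SVD, and the logarithmic exponents are not optimized. Whether a polynomial-time method can replace $Kr\sqrt s$ by $Kr$ for large $K$ remains open.
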